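\documentclass{article}
\usepackage{times}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\newcommand\EE{\mathbb E}
\newcommand\PP{\mathbb P}
\newcommand\QQ{\mathbb Q}
\newcommand\RR{\mathbb R}
\newcommand\cA{\mathcal A}
\newcommand\cC{\mathcal C}
\newcommand\cD{\mathcal D}
\newcommand\cE{\mathcal E}
\newcommand\cK{\mathcal K}
\newcommand\cL{\mathcal L}
\newcommand\cM{\mathcal M}
\newcommand\cQ{\mathcal Q}
\newcommand\cU{\mathcal U}
\newcommand\bone{\mathbf 1}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title{Travelling waves and Widder's theorem for the degenerate equations of complete markets}
\author{Claude}
\date{Autonomous unpublished manuscript}
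\maketitle

\begin{abstract}
Nadtochiy and Tehranchi represented all nonnegative solutions of a uniformly parabolic equation $u_t+\cL u=0$ on the half-line $t>0$. They also showed that the representation breaks down for the degenerate equations that arise in complete markets. We prove a representation theorem for operators in variables $(y,z)\in\RR^n\times\RR^m$ whose coefficients are bounded, uniformly H\"older functions of $y$ alone, and which are uniformly elliptic in $y$ but arbitrarily degenerate in $z$. Every nonnegative solution is a unique mixture of minimal ones, and every minimal solution is a travelling wave $e^{-\lambda t}\psi(y,z-tv)$, whose profile may be a measure in $z$. We then give a series test under which the exponentials $e^{-\lambda t-\theta\cdot z}\psi(y)$ already generate all nonnegative solutions. The test is necessary and sufficient if $n=1$ or if the coefficients are almost periodic.
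\end{abstract}

{\bf Keywords:} {\small Widder's theorem, degenerate parabolic equation, Harnack's inequality, Martin boundary, Markov additive process, forward performance process.}

\section{Introduction}

An investor who does not know her horizon needs an optimality criterion for each horizon, and these criteria must agree with one another. The forward performance processes of Henderson and Hobson \cite{HH} and of Musiela and Zariphopoulou \cite{MZ} serve this purpose. In a Markovian model they are described by a Hamilton--Jacobi--Bellman (HJB) equation with no terminal condition. When this equation can be linearized, one has to classify the nonnegative solutions of
\begin{equation}\label{eq:main}
u_t+\cL u=0,\qquad t\in(0,\infty).
\end{equation}

For $\cL=\partial_y^2$ the answer is Widder's theorem \cite{Widder}. Nadtochiy and Tehranchi \cite[Theorem 3.12]{NT} extended it to uniformly elliptic operators on $\RR^n$ with bounded, uniformly H\"older coefficients. The nonnegative solutions are the mixtures $\int e^{-\lambda t}\psi(\lambda;y)\mu(d\lambda)$, where $\psi\ge0$ and $\cL\psi=\lambda\psi$.

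The equation of a complete market is not of this kind. It has an extra variable $z$, the logarithm of marginal utility, which does not enter the coefficients, and it is degenerate at every point. For this equation \cite[Theorem 3.16]{NT} gives one direction only: mixtures of the exponentials $e^{-\lambda t-\theta z}\psi(y)$ are solutions. The converse is shown there to fail even in the Black--Scholes model. This leaves two questions. What are the other solutions? In which models are there none?

\subsection{Existing results}

The theorem of \cite{NT} rests on an argument of Kor\'anyi and Taylor \cite{KT}, similar to that of Choquet and Deny \cite{CD}. A uniform Harnack inequality bounds the time shift of a solution by a multiple of the solution, so a minimal solution is proportional to its shifts. Related representations for nondegenerate operators appear in \cite{Pinchover,Murata,LZ}. Avanesyan, Shkolnikov and Sircar \cite{ASS} consider locally uniformly elliptic operators on domains and the recovery of $(\mu,\psi)$ from the initial data.

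For degenerate operators, the closest work we know is that of Kogoj, Pinchover and Polidoro \cite{KPP}. They prove separation principles for H\"ormander operators that are left-invariant on a Lie group. Hamel and Zlato\v s \cite{HZ} prove a pointwise Harnack inequality for certain hypoelliptic operators $\Delta_y+\beta(y)\partial_z$. For Markov additive chains, Ignatiouk-Robert \cite{IR} shows, under irreducibility and communication assumptions, that minimal harmonic functions are exponential in the additive variable. All these works compare the values of a solution at different points. In our setting no such comparison is available, since a nonnegative solution may have compact support in $z$.

\subsection{Results of this paper}

We keep the boundedness and H\"older assumptions of \cite{NT}, and the uniform ellipticity in $y$. We allow any number of further variables $z$, which do not enter the coefficients and in which no nondegeneracy or hypoellipticity is required.

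Theorem \ref{th:waves} answers the first question. The minimal nonnegative solutions are travelling waves $e^{-\lambda t}\psi(y,z-tv)$, and every nonnegative solution is a unique mixture of them. When there is no variable $z$, this is the representation of \cite{NT}. The main new tool is a Harnack inequality for the \emph{masses} of a solution in $z$. It bounds a time shift of a solution by an average of its shifts in $z$.

Theorem \ref{th:exp} addresses the second question. The exponentials suffice unless some function $\kappa t+\xi\cdot z+f(y)$, with $\xi\ne0$, is locally almost constant along the underlying diffusion, with errors that are square summable along a path to infinity. Theorem \ref{th:iff} shows that this criterion is exact if $n=1$, and in every dimension if the coefficients are almost periodic. For other coefficients and $n\ge2$ we prove sufficiency only, and show by an example that the decay exponent in the criterion is optimal.

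Two ideas are borrowed, besides that of \cite{KT}. We study a minimal solution through the group of translations that preserve its ray, as Sarig \cite{Sarig} and Raugi \cite{Raugi} do for invariant measures of skew products. Our series test is similar in spirit to the integral test of Burdzy and Salisbury \cite{BS} for parabolic $h$-transforms.

Section \ref{se:setting} introduces the equation and its generalized solutions. Section \ref{se:widder} contains the main results, and Section \ref{se:examples} the examples. Appendix A states the standard facts (A1)--(A6) used in the paper. Appendix B contains two deferred proofs.

\section{The time-reversed equation}\label{se:setting}

\subsection{The operator and the complete market case}

Let $n\ge1$, $m\ge0$ and $x=(y,z)\in\RR^n\times\RR^m$. We study (\ref{eq:main}) with
$$
\cL=\tr\big(A(y)D_x^2\big)+b(y)\cdot D_y+r(y)\cdot D_z+c(y),\qquad
A=\begin{pmatrix}a&q\\ q^T&p\end{pmatrix}.
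$$
The following assumption is in force throughout.

\begin{assumption}\label{as}
The functions $A,b,r,c$ are bounded and uniformly $\alpha$-H\"older on $\RR^n$, for some $\alpha\in(0,1)$. The matrix $A$ is symmetric and nonnegative definite. Its $n\times n$ block $a$ is uniformly positive definite.
\end{assumption}

For example, let $y$ be the vector of log-prices of $n$ assets, with square volatility matrix $\sigma(y)$ and market price of risk $\eta(y)$. If $V$ solves the HJB equation, then the inverse marginal utility $u(t,y,z)=V_x(t,y,\cdot)^{-1}(e^z)$ solves (\ref{eq:main}) with $m=1$ and
\begin{equation}\label{eq:market}
a=\tfrac12\sigma^T\sigma,\quad q=-\tfrac12\sigma^T\eta,\quad p=r=\tfrac12|\eta|^2,\quad b^i=-a^{ii},\quad c=0;
\end{equation}
see \cite[Section 2.3]{NT}. Here $A$ is singular everywhere. Assumption \ref{as} holds if $\sigma,\sigma^{-1},\eta$ are bounded and uniformly H\"older.

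We write $\cL^0=\cL-c$, $\Gamma(F,G)=(D_xF)^TA\,D_xG$ and $\Gamma(F)=\Gamma(F,\overline F)$. The triangle inequality for the seminorm $|A^{1/2}\cdot|$ gives a constant $C_0$ with
\begin{equation}\label{eq:ell}
|D_yF|\le C_0\big(\Gamma(F)^{1/2}+|D_zF|\big).
\end{equation}
Hence $\cL+\varepsilon\Delta_z$ is uniformly elliptic for every $\varepsilon>0$. We set
$$
\cM=\partial_t+\cL+\Delta_z .
$$

Let $X=(Y,Z)$ be the diffusion with generator $\cL^0$. To construct it, take the unique weak solution of $dY=b\,dt+\sqrt2\,a^{1/2}dW$ and put
$$
dZ=r\,dt+\sqrt2\,q^Ta^{-1/2}dW+\sqrt2\,(p-q^Ta^{-1}q)^{1/2}dW',
$$
with an independent Brownian motion $W'$. The semigroup
$$
P_tG(x)=\EE_x\big[e^{\int_0^tc(Y_s)ds}G(X_t)\big]
$$
commutes with translations in $z$. If $W''$ is a further independent Brownian motion, then $(Y,Z+\sqrt{2\varepsilon}\,W'')$ has generator $\cL^0+\varepsilon\Delta_z$.

\subsection{Generalized solutions}

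Minimal solutions can be singular in $z$, so we allow measures in this variable. Let $\cD=C_c^\infty(\RR^m)$, and let $\cD_+$ be the set of its nonnegative elements. A \emph{kernel} is a Borel family of nonnegative Radon measures on $\RR^m$, indexed by $y$ or by $(t,y)$. It is \emph{locally bounded} if the mass of each ball is a locally bounded function of the index. For a kernel $u$ and $\phi\in\cD$, put
$$
u_\phi(t,y,z)=\int\phi(z-z')\,u(t,y,dz').
$$

\begin{definition}
For an open interval $I$, the cone $\cC(I)$ consists of the kernels $u$ on $I\times\RR^n$ such that $u_\phi$ is a classical ($C^{1,2}$) solution of $U_t+\cL U=0$ for every $\phi\in\cD$. We write $\cC=\cC((0,\infty))$.
\end{definition}

Every nonnegative classical solution, identified with $u(t,y,z)dz$, belongs to $\cC$. For $m=0$ there are no other elements. The semigroup acts on kernels by
$$
P_tf(y,E)=\EE_{(y,0)}\big[e^{\int_0^tc(Y_s)ds}f(Y_t,E+Z_t)\big],
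$$
and $(P_tf)_\phi=P_t(f_\phi)$ for $\phi\in\cD_+$. It\^o's formula and Fatou's lemma, applied to $u_\phi$, give
\begin{equation}\label{eq:super}
P_su(t+s)\le u(t),\qquad u\in\cC,\quad s,t>0.
\end{equation}

The identity $\cM u_\phi=u_{\Delta\phi}$ makes the uniformly parabolic theory available. It yields the following lemma, which is proved in Appendix B.

\begin{lemma}\label{le:reg}
(a) Let $u\in\cC(I)$, and let $O'\Subset O\Subset I\times\RR^{n+m}$ be open. Then
$$
\|u_\phi\|_{2+\alpha,O'}\le C\sup_O\big(|u_\phi|+|u_{\Delta\phi}|+|u_{\Delta^2\phi}|\big),
$$
where $C$ does not depend on $u,\phi$ and is the same for all translates of $(O',O)$. Every locally uniformly bounded sequence in $\cC(I)$ has a subsequence $u^k$ and a limit $u\in\cC(I)$ with $u^k_\phi\to u_\phi$ locally uniformly for all $\phi\in\cD$.

(b) If $f$ is a kernel, $I\subset(-\infty,T)$, and $u(t)=P_{T-t}f$ is locally bounded on $I\times\RR^n$, then $u\in\cC(I)$.

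(c) Let $u\in\cC$ and $\tau>0$. Put $\tilde u(t)=P_{\tau-t}u(\tau)$ for $t<\tau$, and $\tilde u(t)=u(t)$ for $t\ge\tau$. Then $\tilde u\in\cC$.

(d) If $u\in\cC$ has a density that is smooth in $z$, with $z$-derivatives of all orders locally bounded in $(t,x)$, then this density is a classical solution.
\end{lemma}

\section{Generalized Widder's theorem in the degenerate case}\label{se:widder}

\subsection{Harnack's inequality for masses}

We denote open balls by $B_R(\cdot)$ and Lebesgue measure by $|\cdot|$.

\begin{lemma}\label{le:minor}
For each $K\ge1$ there are $R_0,c_0>0$ such that
$$
\PP_x\big(Y_s\in E,\ |Z_s-z|<R_0\big)\ge c_0|E|
$$
for all $x=(y,z)$, all $s\in[K^{-1},K+1]$ and all Borel sets $E\subset B_{K+1}(y)$.
\end{lemma}

\begin{proof}
The Gaussian lower bound (A4) for $Y$ gives $\PP_x(Y_s\in E)\ge2c_0|E|$. Jensen's inequality and the Gaussian upper bound for $(Y,Z+\sqrt2\,W'')$ give
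$$
\EE_x\big[|Z_s-z|^2;\,Y_s\in E\big]\le\EE_x\big[|Z_s+\sqrt2\,W''_s-z|^2;\,Y_s\in E\big]\le C|E|.
$$
Apply Chebyshev's inequality with $R_0^2=C/c_0$.
\end{proof}

\begin{proposition}\label{pr:harnack}
For each $K\ge1$ there are $C,R>0$ such that, for all $u\in\cC$, $t>0$, $K^{-1}\le t'-t\le K$, $|y'-y|\le K$ and $z\in\RR^m$,
\begin{equation}\label{eq:harnack}
\begin{split}
u\big(t',y',B_K(z)\big)&\le C\int_{t'}^{t'+1}\!\!\int_{B_1(y')}u\big(s,y'',B_{2K+1}(z)\big)\,dy''ds\\
&\le C^2\,u\big(t,y,B_R(z)\big).
\end{split}
\end{equation}
\end{proposition}

\begin{proof}
Let $\phi\in\cD_+$ be a multiple of $\exp(-1/(4K^2-|w|^2))\bone_{\{|w|<2K\}}$ with $\phi\ge1$ on $B_K(0)$. The ratio $\Delta\phi/\phi$ tends to $+\infty$ as $|w|\uparrow2K$, so $\Delta\phi\ge-C\phi$. Therefore $\cM u_\phi=u_{\Delta\phi}\ge-Cu_\phi$. The local maximum principle (A2), applied to $u_\phi$ at $(t',y',z)$, gives the first inequality.

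Put $R=R_0+2K+1$. For $s\in[t',t'+1]$, inequality (\ref{eq:super}) and Lemma \ref{le:minor} give
$$
u\big(t,y,B_R(z)\big)\ge c_0\,e^{-(K+1)\sup|c|}\int_{B_{K+1}(y)}u\big(s,y'',B_{2K+1}(z)\big)\,dy''.
$$
Integrating in $s$ proves the second inequality.
\end{proof}

In particular, for each $s>0$ and $\phi\in\cD_+$ there is $\phi'\in\cD_+$ with
\begin{equation}\label{eq:shift}
u_\phi(t+s,x)\le u_{\phi'}(t,x)\qquad\text{for all }u\in\cC,\ t>0,\ x\in\RR^{n+m}.
\end{equation}
As in \cite{KT}, such a bound leads to uniqueness in the positive Cauchy problem. No growth condition in $z$ is needed.

\begin{proposition}\label{pr:inv}
Every $u\in\cC$ satisfies $u(t)=P_su(t+s)$ for all $s,t>0$.
\end{proposition}

\begin{proof}
Fix $0<s<\tau$ and $\phi\in\cD_+$. Take $\phi'$ from (\ref{eq:shift}) and $\tilde u$ from Lemma \ref{le:reg}(c). Then $U_1(t,x)=\tilde u_\phi(t+s,x)$ and $U_2=\tilde u_{\phi'}-U_1$ are nonnegative classical solutions. By (\ref{eq:super}), $P_sU_i(\tau)\le U_i(\tau-s)$ for $i=1,2$. The sum of these two inequalities is an equality, by the definition of $\tilde u$. Hence both are equalities, and the first one reads $P_su_\phi(\tau+s)=u_\phi(\tau)$. The semigroup property removes the restriction $s<\tau$.
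\end{proof}

\subsection{Representation via travelling waves}

For $s\ge0$ and $w\in\RR^m$, define $T_{(s,w)}:\cC\to\cC$ by
$$
T_{(s,w)}u(t,y,E)=u(t+s,y,E+w).
$$

\begin{definition}
A nonzero $u\in\cC$ is minimal if every $u'\in\cC$ with $u'\le u$ is a multiple of $u$. An element $u\in\cC$ is a wave with rate $\lambda\in\RR$ and velocity $v\in\RR^m$ if $T_{(s,sv)}u=e^{-\lambda s}u$ for all $s\ge0$.
\end{definition}

Equivalently, a wave is a kernel $u(t,y,E)=e^{-\lambda t}\psi(y,E-tv)$ whose \emph{profile} $\psi$ satisfies the stationary equation
\begin{equation}\label{eq:profile}
(\cL-v\cdot D_z-\lambda)\psi_\phi=0,\qquad\phi\in\cD.
\end{equation}

We identify $u\in\cC$ with the measure $u(t,y,dz)\,dy\,dt$ on $(0,\infty)\times\RR^{n+m}$ and use the vague topology. A \emph{weight} is a positive continuous function $g$ on this set, and $\langle g,u\rangle$ is its integral against $u$. Each $u\in\cC$ has a weight with $\langle g,u\rangle<\infty$. Put
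$$
\cK_g=\{u\in\cC:\langle g,u\rangle\le1\},\qquad
\cE_g=\{u\text{ minimal}:\langle g,u\rangle=1\}.
$$

\begin{lemma}\label{le:choquet}
The cone $\cC$ is a lattice, with
\begin{equation}\label{eq:inf}
(u^1\wedge u^2)(t)=\lim_{T\to\infty}P_{T-t}\min\{u^1(T),u^2(T)\}.
\end{equation}
For each weight $g$, the formula
\begin{equation}\label{eq:choquet}
u(t,y,\cdot)=\int_{\cE_g}\hat u(t,y,\cdot)\,\nu(d\hat u)
\end{equation}
is a bijection between the finite Borel measures $\nu$ on $\cE_g$ and the elements $u\in\cC$ with $\langle g,u\rangle<\infty$.
\end{lemma}

\begin{proof}
The minimum in (\ref{eq:inf}) is that of two measures, for each $y$. By (\ref{eq:super}), the kernels under the limit decrease in $T$ and lie below $u^1(t)$ and $u^2(t)$. By Lemma \ref{le:reg}(a,b), their limit is in $\cC$. By Proposition \ref{pr:inv}, it dominates every common minorant of $u^1,u^2$ in $\cC$. The pointwise order is the order of the cone, so $\cC$ is a lattice.

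The first inequality in (\ref{eq:harnack}) shows that $\cK_g$ is locally uniformly bounded. By Lemma \ref{le:reg}(a) and the lower semicontinuity of $\langle g,\cdot\rangle$, the metrizable set $\cK_g$ is compact, and the maps $u\mapsto u_\phi(t,x)$ are continuous on it. Thus $\cK_g$ is a cap of $\cC$, and its nonzero extreme points form $\cE_g$. The claim follows from (A5). The barycentre formula holds at every $(t,y)$ by the continuity just noted.
\end{proof}

\begin{lemma}\label{le:disjoint}
Let $u,u'$ be minimal and $\phi,\phi'\in\cD_+$. If $u_\phi\wedge u'_{\phi'}\ne0$, then $T_{(0,-w)}u$ and $T_{(0,-w')}u'$ are proportional for some $w\in\supp\phi$ and $w'\in\supp\phi'$.
\end{lemma}

\begin{proof}
The translates in the statement are minimal and locally uniformly bounded. Choose a weight $g$ whose integrals against them are bounded. We have $u_\phi=\int\phi(w)T_{(0,-w)}u\,dw$. Normalizing the integrand shows that the measure representing $u_\phi$ in (\ref{eq:choquet}) is carried by the $\sigma$-compact set
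$$
\{\rho\,T_{(0,-w)}u:\ \rho>0,\ w\in\supp\phi\}.
$$
The same holds for $u'_{\phi'}$. By uniqueness, the representing measure depends additively on the solution. So the nonzero measure representing $u_\phi\wedge u'_{\phi'}$ lies below both measures, and the two sets intersect.
\end{proof}

We can now state the main theorem.

\begin{theorem}\label{th:waves}
Let Assumption \ref{as} hold.

(i) Every minimal element of $\cC$ is a wave. Hence each $u\in\cC$, and in particular each nonnegative classical solution of (\ref{eq:main}), is a mixture (\ref{eq:choquet}) of minimal waves. The mixing measure is unique once the normalizing weight is fixed.

(ii) A kernel $u$ belongs to $\cC$ if and only if the measure $u(t,y,dz)\,dy\,dt$ is locally finite and
\begin{equation}\label{eq:waves}
u(t,y,E)=\int_{\RR\times\RR^m}e^{-\lambda t}\,\psi(\lambda,v;y,E-tv)\,\mu(d\lambda,dv),
\end{equation}
where $\mu$ is a finite Borel measure and $\psi(\lambda,v;\cdot)$ is a measurable family of kernels satisfying (\ref{eq:profile}).
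\end{theorem}

\begin{remark}
A solution may be a wave for several pairs $(\lambda,v)$, as $e^{-\lambda t-\theta\cdot z}\psi(y)$ is. For this reason uniqueness is asserted for (\ref{eq:choquet}) and not for (\ref{eq:waves}).
\end{remark}

\begin{proof}
(i) Let $u$ be minimal. Choose $s_0>0$ with $T_{(s_0,0)}u\ne0$, and let $0<s\le s_0$.

First, $T_{(s,0)}u$ is minimal. Indeed, let $u'\in\cC$ and $u'\le T_{(s,0)}u$. Put $u''(t)=P_{T-t}u'(T-s)$ for $T>\max\{t,s\}$. By Proposition \ref{pr:inv}, this does not depend on $T$, and $u''\le u$ and $T_{(s,0)}u''=u'$. By Lemma \ref{le:reg}(b), $u''\in\cC$. So $u''$ is a multiple of $u$, and $u'$ is a multiple of $T_{(s,0)}u$.

Next, take a nonzero $\phi\in\cD_+$. By (\ref{eq:shift}), $0\ne(T_{(s,0)}u)_\phi\le u_{\phi'}$. Lemma \ref{le:disjoint} gives $w_s\in\RR^m$ and $\rho_s>0$ with
\begin{equation}\label{eq:eigen}
T_{(s,w_s)}u=\rho_su.
\end{equation}
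There is a unique extension of $u$ to $\cC(\RR)$ that satisfies (\ref{eq:eigen}) with $s=s_0$ at all times. Translations commute, so the other relations (\ref{eq:eigen}) then hold at all times too. Define
\begin{equation}\label{eq:H}
H=\{\ell\in\RR^{1+m}:\ T_\ell u=\rho(\ell)u\text{ for some }\rho(\ell)>0\}.
\end{equation}
The map $\ell\mapsto T_\ell u$ is continuous and never zero. Hence $H$ is a closed subgroup of $\RR^{1+m}$, and $\rho$ is a continuous homomorphism on it.

A closed subgroup is the sum of a linear subspace and a countable group. By (\ref{eq:eigen}), the projection of $H$ on the time axis is uncountable. So the subspace contains a vector $(1,v)$. Then $\rho(s,sv)=e^{-\lambda s}$ for some $\lambda$, and $u$ is a wave. The rest of (i) is Lemma \ref{le:choquet}.

(ii) Let $u\in\cC$ be given by (\ref{eq:choquet}). Consider the set of $(\hat u,\lambda,v)\in\cK_g\times\RR^{1+m}$ such that $\hat u$ is a wave with parameters $(\lambda,v)$. It is closed, and its sections over $\cE_g$ are nonempty and $\sigma$-compact. It therefore has a Borel selection $\hat u\mapsto(\lambda,v)$ on $\cE_g$ \cite[Theorem 18.18]{Kechris}. Let $\mu$ be the image of $\nu$, and disintegrate $\nu$ over $\mu$. The waves in $\cK_g$ with given parameters form a compact convex set, which contains the barycentre of the corresponding conditional measure. This gives (\ref{eq:waves}).

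Conversely, let $u\neq0$ be locally finite and given by (\ref{eq:waves}). Choose a weight with $\langle g,u\rangle=1$ and normalize the nonzero waves in the integrand. Then $u$ is the barycentre of a probability measure on $\cK_g$, so $u\in\cK_g$.
\end{proof}

\subsection{Representation via exponentials}

An \emph{exponential solution} is a function $e^{-\lambda t-\theta\cdot z}\psi(y)$, where $\psi>0$ solves the uniformly elliptic equation
\begin{equation}\label{eq:elliptic}
\tr(aD^2\psi)+(b-2q\theta)\cdot D\psi+(c-r\cdot\theta+\theta^Tp\,\theta)\psi=\lambda\psi\quad\text{on }\RR^n.
\end{equation}
We now ask when these solutions generate $\cC$.

\begin{definition}
Let $\Omega=\RR\times(\RR^m\setminus\{0\})$. For $\omega=(\kappa,\xi)\in\Omega$ and a $C^2$ function $f$, put $F=\kappa t+\xi\cdot z+f(y)$ and
$$
\cQ[\omega,f]=\Gamma(F)+\big|(\partial_t+\cL^0)F\big|^2,\qquad
\delta_K(\omega;y)=\inf_f\int_{B_K(y)}\cQ[\omega,f](y')\,dy'.
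$$
The infimum is over $f\in C^2(B_K(y))$ with bounded first and second derivatives.
\end{definition}

The function $\cQ[\omega,f]$ depends on $y$ only. It vanishes identically exactly when $F(t,X_t)$ is constant in time for every starting point. The function $\delta_K(\omega;\cdot)$ is bounded (take $f=0$) and increases with $K$. By density in $W^{2,2}$, the infimum can be taken over $C^\infty(\RR^n)$, so $\delta_K(\omega;\cdot)$ is upper semicontinuous. Our test is the following condition.

\medskip
\noindent{\bf (D)} \emph{For every $\omega\in\Omega$ there is $K$ such that $\sum_k\delta_K(\omega;y_k)=\infty$ for every unbounded sequence $(y_k)$ in $\RR^n$ with $|y_{k+1}-y_k|=1$.}
\medskip

Since $|y_k|\le|y_0|+k$, it suffices that for each $\omega$ there are $K,c_\omega>0$ with
\begin{equation}\label{eq:radial}
\delta_K(\omega;y)\ge c_\omega(1+|y|)^{-1}.
\end{equation}

\begin{theorem}\label{th:exp}
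Let Assumption \ref{as} and condition (D) hold. Then every minimal element of $\cC$ is an exponential solution. Every $u\in\cC$ is a classical solution of the form
\begin{equation}\label{eq:exp}
u(t,y,z)=\int_{\RR\times\RR^m}e^{-\lambda t-\theta\cdot z}\,\psi(\lambda,\theta;y)\,\mu(d\lambda,d\theta),
\end{equation}
where $\mu$ is a $\sigma$-finite Borel measure and $\psi(\lambda,\theta;\cdot)$ is a measurable family of positive solutions of (\ref{eq:elliptic}) with $\psi(\lambda,\theta;0)=1$. The solution determines $\mu$, and it determines $\psi$ up to a $\mu$-null set.
\end{theorem}

\begin{remark}
For $m=0$ condition (D) is empty, and we recover the formula of \cite[Theorem 3.12]{NT} together with its uniqueness. For $m=1$ we obtain, under (D), a converse to \cite[Theorem 3.16]{NT}.
\end{remark}

\begin{proof}
Let $u$ be minimal, and suppose that its group (\ref{eq:H}) is not all of $\RR^{1+m}$. In Steps 1--5 we show that (D) fails. The idea is that, far along an $h$-transformed path, $u$ concentrates near graphs over the $y$-space. These graphs supply the functions $f$.

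\emph{Step 1: normalization and notation.}
By Theorem \ref{th:waves}, $u$ is a wave with some parameters $(\lambda,v)$. Replace $u$ by $e^{\lambda t}u$, $c$ by $c-\lambda$, and $z$ by an invertible linear function of $z-tv$. This preserves Assumption \ref{as}, minimality and condition (D). We may thus assume that $u$ does not depend on $t$, and that $H=\RR\times H'$ with
$$
\{0\}\times\RR^{m-d}\subset H'\subset2\pi\mathbb Z^d\times\RR^{m-d},\qquad1\le d\le m.
$$
We show that (D) fails for $\omega=(0,e_1)$. Write $\hat z=(z^1,\dots,z^d)$, and $\varphi^{[j]}(w)=e^{iw^j}\varphi(w)$ for $\varphi\in\cD$ and $j\le d$.

Fix $K\ge2$. With $C_0$ from (\ref{eq:ell}) and $R_0$ from Lemma \ref{le:minor}, put $L=3+6C_0\sqrt d\,K$ and
$$
\cU(x)=B_K(y)\times B_L(z),\qquad\cA G(x)=\int_{B_{L+R_0}(z)}G(y,z')\,dz'.
$$
The operator $\cA$ commutes with $P_t$. By Lemma \ref{le:minor}, every Borel $G\ge0$ satisfies
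\begin{equation}\label{eq:avg}
\int_{\cU(x)}G\le C\,P_1\cA G(x).
\end{equation}

Fix $\phi_0\in\cD_+$ with $h:=u_{\phi_0}\not\equiv0$. Since $u$ does not depend on $t$, (\ref{eq:harnack}) gives $\phi\in\cD_+$ with
\begin{equation}\label{eq:lower}
u_\phi\ge h(x)\quad\text{on }\cU(x),\quad\text{for every }x.
\end{equation}
Choose $\phi_1\in\cD_+$ with $\phi_1\ge\phi+|D\phi|$. By Lemma \ref{le:reg}(a) and (\ref{eq:harnack}), there is $\phi_2\in\cD_+$ such that, for every $x$,
\begin{equation}\label{eq:upper}
\|u_\varphi\|_{C^2(\cU(x))}\le u_{\phi_2}(x),\qquad\varphi\in\{\phi_0,\ \phi,\ \phi_1,\ \phi^{[j]},\ \phi_1^{[j]}:j\le d\}.
\end{equation}
Finally, define
$$
N_j=\frac{u_{\phi^{[j]}}}{u_\phi},\qquad G=u_\phi\sum_{j\le d}\Gamma(N_j),\qquad S=\sum_{j\le d}\Big(u_{\phi_1}-\big|u_{\phi_1^{[j]}}\big|\Big).
$$
Here $N_j$ is defined on $\{u_\phi>0\}$, and $G=0$ off this set. We have $|N_j|\le1$ and $S\ge0$. A translation in $H'$ multiplies the numerator and the denominator of $N_j$ by the same number, so $N_j$ depends only on $(y,\hat z)$.

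\emph{Step 2: two global estimates.} We claim that
\begin{equation}\label{eq:global}
\int_0^\infty P_tG\,dt\le\frac d2\,u_\phi,\qquad\text{and}\qquad P_t\cA S\downarrow0\ \text{ as }t\uparrow\infty.
\end{equation}
Since $N_j$ is a ratio of two solutions,
\begin{equation}\label{eq:N}
\cL^0N_j=-2\Gamma(\log u_\phi,N_j).
\end{equation}
Hence $\cL\big(u_\phi\sum_j(1-|N_j|^2)\big)=-2G$ on $\{u_\phi>0\}$, and the function in brackets lies between $0$ and $d\,u_\phi$. Apply It\^o's formula up to the exit times from compact sets exhausting $\{u_\phi>0\}$. After $X$ leaves this set, the nonnegative martingale $e^{\int_0^tc(Y_s)ds}u_\phi(X_t)$ stays at zero, and so does $G(X_t)$. This proves the first estimate.

Proposition \ref{pr:inv} and the triangle inequality give $P_tS\le S$, so $P_t\cA S$ decreases in $t\geq0$. Fix $j$ and $\varepsilon>0$. Write $\phi_1$ as a finite sum of functions $\varphi_k\in\cD_+$ whose supports have diameter less than $\varepsilon$. Call a pair $(k,l)$ \emph{far} if $w^j-\tilde w^j\notin2\pi\mathbb Z$ for all $w\in\supp\varphi_k$ and $\tilde w\in\supp\varphi_l$. On the supports of any other pair, $1-\cos(w^j-\tilde w^j)\le2\varepsilon^2$. Expanding the squares as double integrals, we obtain
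$$
u_{\phi_1}^2-\big|u_{\phi_1^{[j]}}\big|^2\le2\varepsilon^2u_{\phi_1}^2+2\sum_{\text{far}}u_{\varphi_k}u_{\varphi_l}.
$$
Dividing by $u_{\phi_1}$ where it is positive gives
$$
u_{\phi_1}-\big|u_{\phi_1^{[j]}}\big|\le2\varepsilon^2u_{\phi_1}+2\sum_{\text{far}}\min\{u_{\varphi_k},u_{\varphi_l}\}.
$$
For a far pair, $u_{\varphi_k}\wedge u_{\varphi_l}=0$ by Lemma \ref{le:disjoint} and the form of $H'$. So $\cA P_t\min\{u_{\varphi_k},u_{\varphi_l}\}\to0$ by (\ref{eq:inf}). Thus $\lim_tP_t\cA S\le2d\varepsilon^2\cA u_{\phi_1}$ for every $\varepsilon$, which proves (\ref{eq:global}).

\emph{Step 3: the $h$-transform.}
Fix $x_0$ with $h(x_0)>0$. By Proposition \ref{pr:inv}, $e^{\int_0^tc(Y_s)ds}h(X_t)/h(x_0)$ is a $\PP_{x_0}$-martingale. Let $\QQ$ be the probability on the canonical path space with this density process. Under $\QQ$, $h(X_t)$ never vanishes. Put
$$
J_t=\int_{\cU(X_t)}\sum_{j\le d}\Gamma(N_j).
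$$
We claim that, $\QQ$-almost surely,
\begin{equation}\label{eq:as}
\Lambda:=\sup_{t\ge0}\frac{u_{\phi_2}(X_t)}{h(X_t)}<\infty,\qquad
\frac1{h(X_t)}\int_{\cU(X_t)}S\to0,\qquad\int_0^\infty J_t\,dt<\infty.
\end{equation}
The processes $(u_{\phi_2}/h)(X_t)$ and $(\cA S/h)(X_t)$ are continuous nonnegative $\QQ$-supermartingales. This gives the first assertion. By (\ref{eq:global}), the mean of the second process tends to zero, so the process tends to zero almost surely. By (\ref{eq:avg}), $\int_{\cU(x)}S\le C\cA S(x)$, and the second assertion follows. Finally, (\ref{eq:lower}) and (\ref{eq:avg}) give $J_t\le C(P_1\cA G/h)(X_t)$. Hence $\EE^{\QQ}J_t\le C\cA P_{t+1}G(x_0)/h(x_0)$, which is integrable in $t$ by (\ref{eq:global}).

\emph{Step 4: level sets.}
Fix a path on which (\ref{eq:as}) holds. In this step $C$ may depend on the path, but not on $t$. We prove that
\begin{equation}\label{eq:level}
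\delta_K(\omega;Y_t)\le CJ_t\qquad\text{for all large }t.
\end{equation}

We work on $\cU=\cU(X_t)$. By (\ref{eq:lower}), (\ref{eq:upper}) and $\Lambda<\infty$, the following are bounded uniformly in $t$: the $C^2$ norms of $N_j$, the functions $D\log u_\phi$ and $u_{\phi_1}/u_\phi$, and the Lipschitz constant of $S/h(X_t)$. Together with (\ref{eq:as}), the last bound gives $\sup_{\cU}S/u_\phi\to0$.

At a given point of $\cU$, let $\chi$ be the argument of $u_{\phi_1^{[j]}}$. For $|\varphi|\le\phi_1$, the Cauchy--Schwarz inequality gives
$$
\big|u_{\varphi^{[j]}}-e^{i\chi}u_\varphi\big|\le(2Su_{\phi_1})^{1/2}=o(u_\phi).
$$
Take $\varphi=\phi$ and $\varphi=\partial_l\phi$. We find, uniformly on $\cU$, that $N_j=e^{i\chi}+o(1)$ and
$$
\partial_{z^l}N_j-i\bone_{\{j=l\}}N_j=\frac{u_{(\partial_l\phi)^{[j]}}-N_j\,u_{\partial_l\phi}}{u_\phi}=o(1).
$$
So, for large $t$, $|N_j|\ge1/2$, and $N_j$ has a $C^2$ argument $\Theta_j$ on the convex set $\cU$. The map $\Theta=(\Theta_1,\dots,\Theta_d)$ has bounded first and second derivatives, and $\|D_{\hat z}\Theta-I\|\le1/2$. Using $\Theta_j=\operatorname{Im}\log N_j$ and (\ref{eq:N}), we get
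\begin{equation}\label{eq:Theta}
\Gamma(\Theta_j)\le4\Gamma(N_j),\qquad|\cL^0\Theta_j|^2\le C\,\Gamma(N_j).
\end{equation}

Suppose that $\Gamma(N_j)>1/4$ somewhere in $\cU$, for some $j$. Since $\Gamma(N_j)$ is uniformly H\"older, $J_t\ge1/C$. Then (\ref{eq:level}) holds because $\delta_K$ is bounded.

Otherwise, (\ref{eq:ell}) and (\ref{eq:Theta}) give $\|D_y\Theta\|\le3C_0\sqrt d$. Let $y\in B_K(Y_t)$ and $|\vartheta-\Theta(X_t)|<1$. By the choice of $L$, the map $\zeta\mapsto\zeta-\Theta(y,\zeta)+\vartheta$ is a contraction of the closed ball of radius $L-1$ about $\hat Z_t$ into itself. Its fixed point $\zeta(y,\vartheta)$ solves $\Theta(y,\zeta)=\vartheta$. By the implicit function theorem, $\zeta$ is $C^2$, with first and second derivatives bounded by $C$.

For fixed $\vartheta$, put $f=-\zeta^1(\cdot,\vartheta)$ and $F=z^1+f(y)$. Apply $D_x$ and $\cL^0$ to the identity $z^1=\zeta^1(y,\Theta(x))$. At the points where $\Theta=\vartheta$, this gives
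\begin{align*}
D_xF&=\sum_j\zeta^1_{\vartheta_j}D_x\Theta_j,\\
\cL^0F&=\sum_j\zeta^1_{\vartheta_j}\cL^0\Theta_j+2\sum_{i,j}\zeta^1_{y^i\vartheta_j}\Gamma(y^i,\Theta_j)+\sum_{j,l}\zeta^1_{\vartheta_j\vartheta_l}\Gamma(\Theta_j,\Theta_l).
\end{align*}
By (\ref{eq:Theta}) and the Cauchy--Schwarz inequality for $\Gamma$,
$$
\delta_K(\omega;Y_t)\le\int_{B_K(Y_t)}\cQ[\omega,f]\,dy\le C\int_{B_K(Y_t)}\sum_j\Gamma(N_j)\big(y,\zeta(y,\vartheta)\big)\,dy.
$$
Integrate over $\vartheta$ and change variables to $\hat z$, using $|\det D_{\hat z}\Theta|\le2^d$. Then integrate the remaining $m-d$ coordinates of $z$ over the unit ball about those of $Z_t$. The region of integration lies in $\cU$, so (\ref{eq:level}) follows.

\emph{Step 5: discretization.}
Let $\tau_0=0$ and $\tau_{k+1}=\inf\{t>\tau_k:|Y_t-Y_{\tau_k}|=1\}$. Put $y_k=Y_{\tau_k}$ and $\gamma_k=\delta_{K-1}(\omega;y_k)$. We claim that, $\QQ$-almost surely, $Y$ is unbounded (so all $\tau_k$ are finite) and
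\begin{equation}\label{eq:levy}
\sum_k\gamma_k\min\{1,\tau_{k+1}-\tau_k\}<\infty\quad\Longrightarrow\quad\sum_k\gamma_k<\infty.
\end{equation}

By Girsanov's theorem, $Y$ is an It\^o process under $\QQ$, with diffusion matrix $2a$ and drift $b+2(aD_yh+qD_zh)/h$. By (\ref{eq:upper}), the drift is bounded by a constant multiple of $1+\Lambda$. Truncating it at a high deterministic level changes the path only on an event of small probability. So it suffices to prove the claim for an It\^o process with bounded drift and a bounded, uniformly positive definite diffusion matrix. Such a process leaves every ball, and the conditional mean of $\min\{1,\tau_{k+1}-\tau_k\}$ at time $\tau_k$ is bounded below by a positive constant. Now (\ref{eq:levy}) follows from (A6).

For $t\in[\tau_k,\tau_{k+1}]$ we have $\gamma_k\le\delta_K(\omega;Y_t)$. By (\ref{eq:level}) and (\ref{eq:as}), the first series in (\ref{eq:levy}) converges. Thus $(y_k)$ is an unbounded sequence with unit steps and $\sum_k\delta_{K-1}(\omega;y_k)<\infty$. Since $K\ge2$ was arbitrary, (D) fails.

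\emph{Step 6: conclusion.}
Under (D), each minimal $u$ therefore satisfies $T_{(s,w)}u=e^{-\lambda s-\theta\cdot w}u$ for some $(\lambda,\theta)$ and all $(s,w)$. The measure $e^{\lambda t+\theta\cdot z}u(t,y,dz)$ is then translation invariant and independent of $t$, so it equals $\psi(y)dz$. The function $\psi$ solves (\ref{eq:elliptic}), and it is positive by the strong maximum principle.

For general $u\in\cC$, disintegrate (\ref{eq:choquet}) over $(\lambda,\theta)$, as in the proof of Theorem \ref{th:waves}(ii), and absorb $\psi(\lambda,\theta;0)$ into $\mu$. This shows that $u$ has the density (\ref{eq:exp}). The density is convex in $z$, hence at most its average over $B_1(z)$, and so it is locally bounded. Being a Laplace transform in $z$, it has locally bounded $z$-derivatives of all orders. By Lemma \ref{le:reg}(d), it is a classical solution.

For each $y$, the measure $\psi(\cdot;y)\mu$ is determined by its Laplace transform $u(\cdot,y,\cdot)$. The choice $y=0$ determines $\mu$, and a countable dense set of values of $y$ then determines $\psi$.
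\end{proof}

In two cases the test is exact and takes a simpler form. The proof is in Appendix B.

\begin{theorem}\label{th:iff}
Let Assumption \ref{as} hold. Suppose that $n=1$, or that the coefficients are almost periodic in the sense of Bohr. Then every nonnegative classical solution of (\ref{eq:main}) has the form (\ref{eq:exp}) if and only if (D) holds. Moreover:

(i) If $n=1$, then (D) fails if and only if $\cQ[\omega,f]$ is integrable on $(0,\infty)$ or on $(-\infty,0)$ for some $\omega\in\Omega$ and $f\in C^2(\RR)$.

(ii) If the coefficients are almost periodic, then (D) fails if and only if $\cQ[\omega,f]\equiv0$ for some $\omega\in\Omega$ and $f\in C^2(\RR^n)$.
\end{theorem}

\section{Examples}\label{se:examples}

\subsection{A complete market with one risky asset}

Consider (\ref{eq:market}) with $n=1$, under Assumption \ref{as}. Suppose that the growth-optimal proportion $\pi=\eta/\sigma$ is $C^1$, and put
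$$
\Pi_\kappa=\pi'+\pi^2-\pi+2\kappa/\sigma^2.
$$
We say that a function is in $H^{-1}$ of a half-line if it equals $g_0+g_1'$ there, with $g_0,g_1\in L^2$.

\begin{proposition}
In this market, all nonnegative classical solutions have the form (\ref{eq:exp}) if and only if there is no $\kappa\in\RR$ for which $\Pi_\kappa$ lies in $H^{-1}(0,\infty)$ or in $H^{-1}(-\infty,0)$.
\end{proposition}

\begin{proof}
We use Theorem \ref{th:iff}(i), where by scaling we may take $\xi=1$. With $k=f'-\pi$,
$$
\Gamma(F)=\tfrac12\sigma^2k^2,\qquad(\partial_t+\cL^0)F=\tfrac12\sigma^2(k'-k+\Pi_\kappa).
$$
So $\cQ[\omega,f]$ is comparable to $k^2+(k'+\Pi_\kappa)^2$. If this is integrable on $(0,\infty)$, then $\Pi_\kappa\in H^{-1}(0,\infty)$. Conversely, let $\Pi_\kappa=g_0+g_1'$ on $(0,\infty)$, and let $k\in C^1(\RR)$ solve $k'+k=-\Pi_\kappa$. Then $(k+g_1)'+(k+g_1)\in L^2(0,\infty)$, and so $k\in L^2(0,\infty)$. Hence $\cQ[\omega,f]$ is integrable there. The other half-line is treated in the same way, with $k'-k=-\Pi_\kappa$.
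\end{proof}

In the Black--Scholes model, $\Pi_\kappa\equiv0$ for $\kappa=\eta(\sigma-\eta)/2$. This accounts for the counterexample of \cite{NT}. For a model with a threshold, take $\sigma=1$ and $\pi=1+(1+y^2)^{-\gamma/2}$ with $\gamma>0$. Then $\Pi_0\sim|y|^{-\gamma}$ at infinity. The convolution of an $H^{-1}$ function with a test function is square integrable near infinity. Hence (\ref{eq:exp}) describes all nonnegative solutions exactly when $\gamma\le1/2$.

When (\ref{eq:exp}) holds, a solution that vanishes as $z\to\infty$ has $\mu$ concentrated on $\{\theta>0\}$. The inverse marginal utility is then forced to be a mixture of negative powers of its argument $e^z$.

\subsection{A Kolmogorov-type equation}

Let $n\ge1$, $m=1$, $\gamma>0$, and consider
$$
u_t+\Delta_yu+r(y)u_z=0,\qquad r(y)=\big(1+(y^1)^2\big)^{-\gamma/2}.
$$
H\"ormander's condition holds at every point, for every $\gamma$. Here $\cQ[\omega,f]=|Df|^2+(\Delta f+\xi r+\kappa)^2$. Integration by parts gives
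$$
\delta_1(\omega;y)\ge C^{-1}\|\xi r+\kappa\|^2_{H^{-1}(B_1(y))}.
$$
The right side is a positive continuous function of $y^1$. At infinity it has a positive limit if $\kappa\ne0$, and it is of order $|y^1|^{-2\gamma}$ if $\kappa=0$. Thus $\delta_1(\omega;y)\ge c_\omega(1+|y|)^{-2\gamma}$.

If $\gamma\le1/2$, then (\ref{eq:radial}) holds, and Theorem \ref{th:exp} applies. If $\gamma>1/2$, then $r^2$ is integrable in $y^1$. The proof of Theorem \ref{th:iff}(i), with $\kappa=0$ and $f=0$, gives a positive solution of $(t,y^1,z)$ that is not convex in $z$, and so is not of the form (\ref{eq:exp}). Hence, in every dimension, the exponent $-1$ in (\ref{eq:radial}) cannot be lowered.

\section{Summary}

For bounded, uniformly H\"older coefficients, the generalized Widder theorem does not need ellipticity in the variables on which the coefficients do not depend. The eigenfunctions of the nondegenerate theory are replaced by the profiles of travelling waves. Under condition (D), the minimal waves are exponentials and can be computed from uniformly elliptic equations on $\RR^n$. This condition is exact for one factor and for almost periodic coefficients.

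We have not found an exact criterion for general coefficients when $n\ge2$, and we have not treated unbounded coefficients. Our results classify the solutions of the linear equation. To obtain a forward performance process from one of them, the martingale properties must still be verified, as in \cite{NT}.

\section{Appendix A}

\subsection{Parabolic equations}

Let $\mathcal G$ be a uniformly elliptic operator on $\RR^N$ with bounded, uniformly $\alpha$-H\"older coefficients, and let $\cM=\partial_t+\mathcal G$. The norms below are the usual parabolic H\"older norms. The constants depend on $\mathcal G$ only through its ellipticity constant and the H\"older norms of its coefficients. For (A1)--(A3) see \cite[Chapters IV, V, VII]{Lieberman}. For (A4) see \cite[Chapter 1]{Friedman} and \cite{MPZ}.

\medskip\noindent{\bf (A1)} \emph{Interior estimates.} For bounded open sets $O'\Subset O$ and $U\in C^{1,2}(O)$,
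$$
\|U\|_{\alpha,O'}\le C\sup_O\big(|U|+|\cM U|\big),\qquad
\|U\|_{2+\alpha,O'}\le C\Big(\sup_O|U|+\|\cM U\|_{\alpha,O}\Big).
$$

\noindent{\bf (A2)} \emph{Local maximum principle.} If $U\ge0$ is $C^{1,2}$ and $\cM U\ge-C_1U$ near $[t,t+1]\times\overline{B_1(x)}$, then $U(t,x)\le C\int_t^{t+1}\int_{B_1(x)}U$, where $C$ also depends on $C_1$.

\medskip\noindent{\bf (A3)} \emph{Dirichlet problem.} On a cylinder $(t_1,t_2)\times B$ over a ball, consider $\cM U=G$ with $G$ bounded and continuous, and with continuous terminal and lateral data. For large $p$, there is a unique solution in $W^{1,2}_{p,\mathrm{loc}}$ that is continuous up to the boundary. It is locally $\alpha$-H\"older, and it is $C^{1,2}$ if $G$ is locally $\alpha$-H\"older.

\medskip\noindent{\bf (A4)} \emph{Fundamental solution.} The diffusion generated by $\mathcal G$ without its zero order term has a transition density. On bounded time intervals, this density lies between $C^{-1}s^{-N/2}e^{-C|x-x'|^2/s}$ and $Cs^{-N/2}e^{-|x-x'|^2/(Cs)}$. For bounded Borel data at time $T$, the Feynman--Kac formula gives a classical solution of $\cM U=0$ for $t<T$.

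\subsection{Convex analysis and probability}

\noindent{\bf (A5)} \emph{Choquet's theorems} \cite{Phelps}. A cap of a closed convex cone is a compact convex subset whose complement in the cone is convex. A cap of a lattice cone is a simplex. The extreme points of a metrizable simplex form a Borel set, and the barycentre map is a bijection from the probability measures on this set onto the simplex.

\medskip\noindent{\bf (A6)} \emph{L\'evy's extension of the Borel--Cantelli lemma} \cite[Chapter VII]{Neveu}. Let $\beta_k\ge0$ be uniformly bounded and $\mathcal F_{k+1}$-measurable. Then, almost surely, $\sum_k\beta_k$ converges if and only if $\sum_k\EE[\beta_k\,|\,\mathcal F_k]$ converges.

\section{Appendix B}

\subsection{Proof of Lemma \ref{le:reg}}

(a) Let $\varepsilon\in[0,1]$, and let $U$ and $\Delta_zU$ be classical solutions of the equation with operator $\partial_t+\cL+\varepsilon\Delta_z$. Then
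$$
\cM\Delta_zU=(1-\varepsilon)\Delta_z^2U,\qquad\cM U=(1-\varepsilon)\Delta_zU.
$$
Apply the first estimate in (A1) to $\Delta_zU$ on an intermediate set, and then the second one to $U$. This gives, uniformly in $\varepsilon$,
\begin{equation}\label{eq:apriori}
\|U\|_{2+\alpha,O'}\le C\sup_O\big(|U|+|\Delta_zU|+|\Delta_z^2U|\big).
\end{equation}
The choice $\varepsilon=0$, $U=u_\phi$ is the stated estimate.

For a locally uniformly bounded sequence, each family $(u^k_\phi)_k$ is therefore relatively compact in $C^{1,2}_{\mathrm{loc}}$. A diagonal argument over a countable dense set of test functions gives a subsequence for which $u^k(t,y,\cdot)$ converges vaguely at every $(t,y)$. For each $\phi$, the functions $u^k_\phi$ then converge pointwise, hence in $C^{1,2}_{\mathrm{loc}}$. So the limit is in $\cC(I)$.

(b) Suppose first that $\sup_yf(y,\RR^m)<\infty$. Let $P^\varepsilon_t$ be the Feynman--Kac semigroup of $\cL+\varepsilon\Delta_z$. By (A4), $U^\varepsilon=P^\varepsilon_{T-t}f_\phi$ and $\Delta_zU^\varepsilon=P^\varepsilon_{T-t}f_{\Delta\phi}$ are classical solutions. They satisfy (\ref{eq:apriori}) with a right side bounded uniformly in $\varepsilon$. Since $f_\phi$ is uniformly Lipschitz in $z$, we have $U^\varepsilon\to P_{T-t}f_\phi$ as $\varepsilon\to0$. The limit is thus a classical solution of (\ref{eq:main}).

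In general, let $f^k(y,\cdot)$ be the restriction of $f(y,\cdot)$ to the largest ball $B_j(0)$, $j\in\{0,\dots,k\}$, that has mass at most $k$. These kernels increase to $f$, and the claim follows from (a) and monotone convergence.

(c) By (\ref{eq:super}) and (b), $\tilde u\le u$ and $\tilde u\in\cC((0,\tau))$. Let $\phi\in\cD_+$. As $s\to0$, $X_s-X_0\to0$ in probability, uniformly in the starting point. So the lower limit of $\tilde u_\phi$ at a point $(\tau,x)$ is at least $u_\phi(\tau,x)$. Since also $\tilde u_\phi\le u_\phi$, the function $\tilde u_\phi$ is continuous. By linearity, this holds for all $\phi\in\cD$.

Off the hyperplane $t=\tau$ we have $\cM\tilde u_\phi=\tilde u_{\Delta\phi}$. On a cylinder that crosses this hyperplane, solve $\cM U=\tilde u_{\Delta\phi}$ with boundary data $\tilde u_\phi$, using (A3). Uniqueness, first for $t>\tau$ and then for $t<\tau$, gives $U=\tilde u_\phi$. Hence $\tilde u_\phi$ is locally H\"older for every $\phi$. In particular, so is the right side $\tilde u_{\Delta\phi}$. By (A3) again, $\tilde u_\phi$ is $C^{1,2}$, and it solves (\ref{eq:main}) everywhere.

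(d) Let $\phi_k\in\cD_+$ be an approximate identity. The functions $u_{\Delta^j\phi_k}=(\Delta_z^ju)*\phi_k$, $j\le2$, are locally bounded uniformly in $k$, and $u_{\phi_k}\to u$ pointwise. By (a), the convergence holds in $C^{1,2}_{\mathrm{loc}}$. \qed

\subsection{Proof of Theorem \ref{th:iff}}

In each case we prove two implications. If (D) fails, then a pair $(\omega,f)$ as in the statement exists. If such a pair exists, then there is a positive classical solution that is bounded and nonconstant as a function of $z$. This solution is not convex in $z$, so it is not of the form (\ref{eq:exp}). Theorem \ref{th:exp} then closes the circle of implications.

\medskip\emph{Case (i): construction of $f$.}
Let (D) fail for $\omega$, and take $K=1$. An unbounded sequence in $\RR$ with unit steps visits all the points $y_0+j$, $j\ge0$, after a reflection if necessary. So there are $C^2$ functions $f_j$ on $I_j=B_1(y_0+j)$ with $\sum_{j\ge0}\int_{I_j}\cQ[\omega,f_j]<\infty$. Put $f_j=0$ for $j<0$. Take a smooth partition of unity $(\chi_j)$ subordinate to $(I_j)$, made of translates of one function, and define $f$ by $f'=\sum_j\chi_jf_j'$.

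Let $F_j$ correspond to $f_j$. By convexity, $\Gamma(F)\le\sum_j\chi_j\Gamma(F_j)$. Since $\sum_j\chi_j'=0$,
$$
(\partial_t+\cL^0)F=\sum_j\chi_j\,(\partial_t+\cL^0)F_j+\sum_j\chi_j'\,(af_j'+q\xi).
$$
Moreover, $(af_j'+q\xi)^2=\Gamma(y,F_j)^2\le a\,\Gamma(F_j)$. Hence $\cQ[\omega,f]$ is integrable on $(0,\infty)$.

\medskip\emph{Case (i): construction of the solution.}
After a reflection, we may assume that $\cQ[\omega,f]\in L^1(0,\infty)$. Choose in turn constants $\ell_0>0$, $\lambda$ and $\ell_1>\ell_0$ such that, on $\RR$,
$$
b+2a\ell_0\ge1,\qquad a\ell_0^2+b\ell_0+c<\lambda<a\ell_1^2+b\ell_1+c.
$$
The interval $[\ell_0,\ell_1]$ is forward invariant for the Riccati equation $a(\ell'+\ell^2)+b\ell+c=\lambda$. Sending the initial point to $-\infty$ and passing to a subsequence gives a solution $\ell:\RR\to[\ell_0,\ell_1]$. Put $\psi(y)=\exp\int_0^y\ell$, so that $\cL\psi=\lambda\psi$.

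The operator $\tilde\cL=\cL^0+2\Gamma(\log\psi,\cdot)$ satisfies Assumption \ref{as}, and its drift in $y$ is $\beta=b+2a\ell\ge1$. A function $\Phi$ solves $\Phi_t+\tilde\cL\Phi=0$ exactly when $e^{-\lambda t}\psi\Phi$ solves (\ref{eq:main}).

The continuous function $\gamma_0=(\partial_t+\tilde\cL)F$ of $y$ satisfies $\gamma_0^2\le C\cQ[\omega,f]$. Let $k$ solve $ak'+\beta k=-\gamma_0$ with $k(0)=0$. For $y>0$ we have $|k(y)|\le C\int_0^ye^{-(y-s)/C}|\gamma_0(s)|\,ds$, so $k\in L^2(0,\infty)$. Hence $\tilde F=F+\int_0^yk$ satisfies
$$
(\partial_t+\tilde\cL)\tilde F=0,\qquad\Gamma(\tilde F)\in L^1(0,\infty).
$$

Let $\tilde X=(\tilde Y,\tilde Z)$ be the diffusion generated by $\tilde\cL$. Take a continuous $\gamma_1\ge0$ that equals $\Gamma(\tilde F)$ on $[0,\infty)$ and vanishes on $(-\infty,-1]$. The solution of $ak_1'+\beta k_1=\gamma_1$ with $k_1(-1)=0$ is integrable on $\RR$, by the same convolution bound. It\^o's formula for its bounded primitive gives $\EE\int_0^\infty\gamma_1(\tilde Y_s)\,ds<\infty$. Also $\tilde Y_s\to+\infty$, because $\beta\ge1$. So the local martingale $\tilde F(t+s,\tilde X_s)$ has finite total quadratic variation, and it converges almost surely as $s\to\infty$.

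For the starting point $(y,z)$, the limit has the form $\kappa t+\xi\cdot z+\Xi_y$, where the law of $\Xi_y$ depends only on $y$. Put
$$
\Phi(t,y,z)=\EE\exp\big(-(\kappa t+\xi\cdot z+\Xi_y)^2\big).
$$
By the Markov property, $\Phi(t)=\tilde P_{T-t}\Phi(T)$ for the semigroup $\tilde P$ of $\tilde\cL$. All $z$-derivatives of $\Phi$ are bounded. By Lemma \ref{le:reg}(b,d), applied to $\tilde\cL$, $\Phi$ is a classical solution. It is positive and bounded, and it tends to zero as $|\xi\cdot z|\to\infty$. So $e^{-\lambda t}\psi\Phi$ is the required solution.

\medskip\emph{Case (ii): construction of $f$.}
If (D) fails for $\omega$, then $\inf_y\delta_K(\omega;y)=0$ for every $K$. For each $j$, the common $1/j$-almost periods of the coefficients are relatively dense. Taking $K$ large, we find such an almost period $y_j$ with $\delta_j(\omega;y_j)<1/j$. Translate a function that achieves this bound to $B_j(0)$, subtract its mean over $B_1(0)$, and call the result $f_j$.

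By (\ref{eq:ell}), the gradients $Df_j$ are bounded in $L^2_{\mathrm{loc}}$. Hence so are $f_j$ and $\tr(a(\cdot+y_j)D^2f_j)$. By the interior estimate \cite[Theorem 9.11]{GT}, a subsequence converges weakly in $W^{2,2}_{\mathrm{loc}}$ to some $f$. The translated coefficients converge uniformly to the original ones, so $A\,D_xF=0$ and $(\partial_t+\cL^0)F=0$ almost everywhere. The second relation is a uniformly elliptic equation for $f$ with H\"older coefficients and right side. Thus $f\in C^2$ by \cite[Theorem 9.19]{GT}, and $\cQ[\omega,f]\equiv0$.

\medskip\emph{Case (ii): construction of the solution.}
Let $\cQ[\omega,f]\equiv0$, so that $A\,D_xF=0$ and $(\partial_t+\cL^0)F=0$. For $\lambda>\sup c$ there is a positive $\psi\in C^2(\RR^n)$ with $\cL\psi=\lambda\psi$ \cite[Section 4.3]{Pinsky}. By the chain rule, $e^{-\lambda t}\psi(y)e^{-F^2}$ solves (\ref{eq:main}). It is bounded and nonconstant in $z$. \qed

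\begin{thebibliography}{99}\small

\bibitem{ASS} L. Avanesyan, M. Shkolnikov and R. Sircar. Construction of a class of forward performance processes in stochastic factor models, and an extension of Widder's theorem. \emph{Finance Stoch.} 24 (2020). arXiv:1805.04535.

\bibitem{BS} K. Burdzy and T. S. Salisbury. On minimal parabolic functions and time-homogeneous parabolic $h$-transforms. \emph{Trans. Amer. Math. Soc.} 351 (1999).

\bibitem{CD} G. Choquet and J. Deny. Sur l'\'equation de convolution $\mu=\mu*\sigma$. \emph{C. R. Acad. Sci. Paris} 250 (1960).

\bibitem{Friedman} A. Friedman. \emph{Partial Differential Equations of Parabolic Type}. Prentice-Hall, 1964.

\bibitem{GT} D. Gilbarg and N. S. Trudinger. \emph{Elliptic Partial Differential Equations of Second Order}, 2nd ed. Springer, 1983.

\bibitem{HZ} F. Hamel and A. Zlato\v s. The Harnack inequality for a class of degenerate elliptic operators. \emph{Int. Math. Res. Not.} (2013).

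\bibitem{HH} V. Henderson and D. Hobson. Horizon-unbiased utility functions. \emph{Stochastic Process. Appl.} 117 (2007).

\bibitem{IR} I. Ignatiouk-Robert. Martin boundary of a killed random walk on a half-space. \emph{J. Theoret. Probab.} 21 (2008). arXiv:math/0606439.

\bibitem{Kechris} A. S. Kechris. \emph{Classical Descriptive Set Theory}. Springer, 1995.

\bibitem{KPP} A. E. Kogoj, Y. Pinchover and S. Polidoro. On Liouville-type theorems and the uniqueness of the positive Cauchy problem for a class of hypoelliptic operators. \emph{J. Evol. Equ.} 16 (2016), 905--943.

\bibitem{KT} A. Kor\'anyi and J. C. Taylor. Minimal solutions of the heat equation and uniqueness of the positive Cauchy problem on homogeneous spaces. \emph{Proc. Amer. Math. Soc.} 94 (1985).

\bibitem{Lieberman} G. M. Lieberman. \emph{Second Order Parabolic Differential Equations}. World Scientific, 1996.

\bibitem{LZ} F. Lin and Q. S. Zhang. On ancient solutions of the heat equation. \emph{Comm. Pure Appl. Math.} 72 (2019).

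\bibitem{MPZ} S. Menozzi, A. Pesce and X. Zhang. Density and gradient estimates for non degenerate Brownian SDEs with unbounded measurable drift. \emph{J. Differential Equations} 272 (2021).

\bibitem{Murata} M. Murata. Uniform restricted parabolic Harnack inequality, separation principle, and ultracontractivity for parabolic equations. In \emph{Lecture Notes in Math.} 1540, Springer, 1993.

\bibitem{MZ} M. Musiela and T. Zariphopoulou. Investment and valuation under backward and forward dynamic exponential utilities in a stochastic factor model. In \emph{Advances in Mathematical Finance}, Birkh\"auser, 2007.

\bibitem{NT} S. Nadtochiy and M. Tehranchi. Optimal investment for all time horizons and Martin boundary of space-time diffusions. \emph{Math. Finance} 27 (2017). arXiv:1308.2254.

\bibitem{Neveu} J. Neveu. \emph{Discrete-Parameter Martingales}. North-Holland, 1975.

\bibitem{Phelps} R. R. Phelps. \emph{Lectures on Choquet's Theorem}, 2nd ed. Springer, 2001.

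\bibitem{Pinchover} Y. Pinchover. Representation theorems for positive solutions of parabolic equations. \emph{Proc. Amer. Math. Soc.} 104 (1988), 507--515.

\bibitem{Pinsky} R. G. Pinsky. \emph{Positive Harmonic Functions and Diffusion}. Cambridge University Press, 1995.

\bibitem{Raugi} A. Raugi. Mesures invariantes ergodiques pour des produits gauches. \emph{Bull. Soc. Math. France} 135 (2007).

\bibitem{Sarig} O. Sarig. Invariant Radon measures for horocycle flows on Abelian covers. \emph{Invent. Math.} 157 (2004).

\bibitem{Widder} D. V. Widder. The role of the Appell transformation in the theory of heat conduction. \emph{Trans. Amer. Math. Soc.} 109 (1963).

\end{thebibliography}

\end{document}
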